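\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rzd}{R^{\mathrm{op}}_{\mathrm{ZD}}}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\sloppy

\title{A Short Proof of a Zero-Delay Rate Distortion Bound via Cholesky Factorization for Stabilizable Gauss--Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit zero-delay coding of a $p$-dimensional Gauss--Markov source under an average mean squared error (MSE) constraint. The source may be unstable and its covariances singular, provided its state-space model is stabilizable. Stavrou, {\O}stergaard, Charalambous and Derpich bounded the zero-delay rate by the nonanticipative rate distortion function (NRDF) plus $\frac p2\log_2(\pi e/6)+1$ bits per vector. We give a short self-contained proof of this bound that never identifies the optimal test channel. One linear regression and two Cholesky factorizations turn an arbitrary finite-horizon test channel into a dithered scalar quantization scheme with memoryless entropy coding. A few finely quantized samples then join such schemes into one time-varying code. Kalman filtering, semidefinite programming and steady-state analysis are not needed. We also show that the bound holds for the infimum over deterministic codes.
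\end{abstract}

\section{Introduction}

A zero-delay code must reproduce each source sample before the next one arrives, as is required inside a control loop. Its smallest possible rate $\Rzd(D)$ is rarely known. It is therefore compared with the nonanticipative rate distortion function (NRDF) $\Rna(D)$ of \cite{gp}, which bounds it from below \cite{do}. For a $p$-dimensional Gauss--Markov source with a stabilizable model and mean squared error (MSE) distortion, the main result of Stavrou, {\O}stergaard, Charalambous and Derpich \cite[Theorem 1]{socd} is
\begin{equation}\label{main}
\Rzd(D)\le \Rna(D)+c_p,\quad c_p\triangleq\frac p2\log_2\frac{\pi e}{6}+1 .
\end{equation}

The proofs in \cite{socd} and in its journal version \cite{soc} have four stages. First, the optimal test channel is shown to be Gaussian and Markov. Second, it is realized with a Kalman filter whose parameters solve a log-determinant program. Third, the finite-horizon optimum is shown to converge to the steady-state one. Fourth, the channel noise is replaced by an entropy coded dithered quantizer (ECDQ). Only the last stage is short. The others draw on separate work (see \cite{scc,tkpm,stt}), and they are delicate: the reverse-waterfilling solution of \cite{scc} was later found to be suboptimal for general vector sources \cite{stt}. The related bounds for vector control systems \cite{tjoss,cth}, which build on \cite{sdo}, also start from an optimal Kalman filter realization. The recent finite-horizon bound of \cite{ack} applies to general sources, but its gap is logarithmic rather than constant.

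In this paper, we prove \eqref{main} without the first three stages. A dithered quantizer can copy the second moments of \emph{any} causal test channel, so the best one need not be found (Lemma~\ref{lem:real}). The resulting code keeps its guarantees for every input with smaller second moments. Hence it can be started at any time at which the decoder knows the state accurately, and arranging this once in about $n$ steps costs $O(\log n)$ bits (Theorem~\ref{thm:main}). Beyond linear algebra and elementary properties of information, we use only Kraft's inequality and the Gaussian maximum entropy property.

The ingredients have precedents. Lemma~\ref{lem:ecdq} is a form of the ECDQ bound of Zamir and Feder \cite{zf92,zf96}. Derpich, {\O}stergaard and Quevedo \cite[Sec.~IV]{doq} used the same two Cholesky factorizations for the test channel whose error is uncorrelated with the source, which is the case $L=I$ below; see also the predictive scheme of \cite{zke}. Bounding mutual information through second moments is classical, and was applied to causal channels in \cite{do}. Cutting an unstable source into blocks at accurately described checkpoints is due, in non-causal coding, to Berger \cite{berger} and to Sahai and Mitter \cite{sm}. Our contribution is to apply these devices to arbitrary causal test channels, and to observe that they then suffice for \eqref{main}.

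\paragraph*{Notation} Logarithms have base two, and $x^n=(x_0,\dots,x_n)$. For a random vector $a$, not necessarily centered, $\Sigma_a\triangleq\E\{aa\T\}$. We write $|S|$ for the determinant and $\preceq$ for the positive semidefinite order. Finite sequences of vectors are stacked into columns, and all matrix blocks are $p\times p$.

\section{Problem Statement}

The source is
\begin{equation}\label{source}
x_{t+1}=Ax_t+Bw_t,\qquad t=0,1,\dots,
\end{equation}
with $A\in\R^{p\times p}$ and $B\in\R^{p\times q}$. The vectors $x_0\sim N(0,\Sigma_{x_0})$ and $w_t\sim N(0,I)$, $t\ge0$, are independent. Both $\Sigma_{x_0}$ and $BB\T$ may be singular.

Let $\mathcal V$ be the range of the matrix
\[
W\triangleq\sum_{j=0}^{p-1}A^jB(A^jB)\T .
\]
It is the smallest $A$-invariant subspace containing the range of $B$. Write $\R^p=\mathcal E_s\oplus\mathcal E_u$ for the invariant subspaces belonging to the eigenvalues of $A$ with $|\lambda|<1$ and $|\lambda|\ge1$. As in \cite{socd}, we assume that $(A,B)$ is \emph{stabilizable}, that is, $\mathcal E_u\subseteq\mathcal V$ \cite[Ch.~2]{wonham}. This includes every stable $A$.

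At time $t$, a zero-delay encoder maps $x^t$ to a binary word of length $l_t$ from a countable prefix-free codebook, which may vary with $t$. The decoder computes $\hat x_t$ from the words received so far. The \emph{rate} and the \emph{distortion} of the code are
\[
\limsup_{n\to\infty}\frac{\sum_{t=0}^n\E l_t}{n+1},\qquad
\limsup_{n\to\infty}\frac{\sum_{t=0}^n\E\|x_t-\hat x_t\|^2}{n+1}.
\]
For $D>0$, $\Rzd(D)$ is the infimum of the rates of codes with distortion at most $D$. As in \cite[Theorem 1]{socd}, both ends may use a common dither that is independent of the source. Theorem~\ref{thm:det} shows that \eqref{main} does not depend on this convention.

\section{Preliminaries}

In this section, we recall the NRDF and the quantizer. A \emph{test channel} generates $y^n$ from $x^n$ through kernels $P(dy_t|y^{t-1},x^t)$, $0\le t\le n$. In particular, $y_t$ is conditionally independent of $x^n$ given $x^t$.

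\begin{definition}[NRDF]
$\Rna_{0,n}(D)$ is the infimum of $\frac1{n+1}I(x^n;y^n)$ over the test channels with $\sum_{t=0}^n\E\|x_t-y_t\|^2\le(n+1)D$, and
\[
\Rna(D)\triangleq\limsup_{n\to\infty}\Rna_{0,n}(D).
\]
\end{definition}

Each $\Rna_{0,n}(D)$ is finite, since $y_t$ may be $x_t$ plus weak Gaussian noise. In \cite{socd} the limit is assumed to exist, and then the two definitions agree.

Let $\Delta=\sqrt{12}$, and let $Q$ round each coordinate to the nearest multiple of $\Delta$. The dithers $r_t$ are i.i.d.\ and uniform on the cube $\mathcal C=[-\Delta/2,\Delta/2)^p$, so they have mean zero and covariance $I$. On input $\alpha_t\in\R^p$, the $p$ parallel subtractively dithered scalar quantizers have output and error
\begin{equation}\label{quant}
\beta_t\triangleq Q(\alpha_t+r_t)-r_t,\qquad \xi_t\triangleq\beta_t-\alpha_t .
\end{equation}
An \emph{ECDQ code} is a zero-delay code that applies \eqref{quant} once per step and sends $\beta_t$ with a prefix-free code depending only on $t$ and $r_t$. Its entropy coding is thus joint across coordinates and memoryless in time.

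\begin{lemma}[One quantization step]\label{lem:ecdq}
Let $\alpha_t$ be a square-integrable function of a random element $\theta$ that is independent of $r_t$.

(1) The error $\xi_t$ is uniform on $\mathcal C$ and independent of $\theta$.

(2) If $\Sigma_{\beta_t}\preceq S$, then $\beta_t$ has a prefix-free code, depending only on $S$ and $r_t$, with $\E l_t\le\frac12\log|S|+c_p$.
\end{lemma}

\begin{proof}
For each value of $\theta$, the vector $\alpha_t+r_t$ is uniform modulo $\Delta\mathbb Z^p$. This gives (1), and hence $\Sigma_{\beta_t}=\Sigma_{\alpha_t}+I\succ0$.

Let $\phi$ be the $N(0,S)$ density, and let $Z(r)$ be the sum of $\phi$ over $\Delta\mathbb Z^p-r$. On this set the lengths $\lceil\log(Z(r)/\phi(\cdot))\rceil$ satisfy Kraft's inequality $\sum2^{-l}\le1$, so a prefix-free code with these lengths exists \cite[Theorem 5.2.2]{ct}. The lattice translates of $\mathcal C$ tile $\R^p$, whence $\E Z(r_t)=\Delta^{-p}$. By Jensen's inequality and $\trace(S^{-1}\Sigma_{\beta_t})\le p$,
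\begin{align*}
\E l_t&\le 1+\log\E Z(r_t)-\E\log\phi(\beta_t)\\
&\le 1-\tfrac p2\log12+\tfrac12\log|2\pi eS|=\tfrac12\log|S|+c_p.\qedhere
\end{align*}
\end{proof}

\section{Feedback Realization Scheme via Cholesky Factorization}

In this section, $x=(x_1,\dots,x_m)$ is any zero-mean Gaussian vector with $x_t\in\R^p$. The vector $y=(y_1,\dots,y_m)$, $y_t\in\R^p$, is square-integrable and satisfies the Markov chains
\begin{equation}\label{causal}
y_t\leftrightarrow(x_1,\dots,x_t)\leftrightarrow x,\qquad 1\le t\le m .
\end{equation}
It need not be Gaussian or optimal.

\begin{lemma}[Realization of any test channel]\label{lem:real}
For each $\delta>0$ there is an $m$-step ECDQ code with the following property. If its input $s=(s_1,\dots,s_m)$ is independent of its $m$ dithers and $\Sigma_s\preceq\Sigma_x$, then its output $\hat s$ and its word lengths satisfy
\begin{align*}
\E\|s-\hat s\|^2&\le\E\|x-y\|^2+\delta,\\
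\textstyle\sum_{t=1}^m\E l_t&\le I(x;y)+mc_p .
\end{align*}
\end{lemma}

\begin{proof}
Add independent $N(0,\frac{\delta}{mp}I)$ noise to $y$, and call the result $y$ again. This preserves \eqref{causal}, raises $\E\|x-y\|^2$ by $\delta$, and does not raise $I(x;y)$.

\emph{Regression.} Let $(Lx)_t$ be the linear least squares estimate of $y_t$ from $x_1,\dots,x_t$. Then $L$ is block lower triangular, and the residual $v$ satisfies
\begin{equation}\label{regress}
y=Lx+v,\qquad \E\{vx\T\}=0 .
\end{equation}
Indeed, the Gaussian vector $x$ is a linear function of $(x_1,\dots,x_t)$ plus a zero-mean vector independent of $(x_1,\dots,x_t)$. The first term is orthogonal to $v_t$ by construction. By \eqref{causal}, the second is independent of $(x_1,\dots,x_t,y_t)$, and hence of $v_t$.

The added noise ensures $\Sigma_y\succeq\Sigma_v\succ0$. We can therefore form the Cholesky and block Cholesky factorizations
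\begin{equation}\label{chol}
\Sigma_v=MM\T,\qquad M^{-1}\Sigma_y(M^{-1})\T=USU\T .
\end{equation}
Here $M$ is lower triangular, $U$ is block lower triangular with identity diagonal blocks, and $S$ is block diagonal with blocks $S_1,\dots,S_m$.

\emph{Encoder and decoder.} Define the stacked quantizer inputs and the output by
\[
\alpha=M^{-1}Ls-(U-I)\beta,\qquad \hat s=MU\beta .
\]
By triangularity, $\alpha_t$ involves only $s_1,\dots,s_t$ and $\beta_1,\dots,\beta_{t-1}$, while $\hat s_t$ involves only $\beta_1,\dots,\beta_t$. So there is no delay. Substituting $\beta=\alpha+\xi$ gives
\begin{equation}\label{copy}
\hat s=Ls+M\xi .
\end{equation}

\emph{Distortion.} Lemma~\ref{lem:ecdq}(1), with $\theta=(s,r_1,\dots,r_{t-1})$, shows that $\Sigma_\xi=I$ and $\E\{\xi s\T\}=0$. Comparing \eqref{copy} with \eqref{regress} and using $\Sigma_s\preceq\Sigma_x$, we obtain
\[
\Sigma_{\hat s-s}\preceq\Sigma_{y-x},\qquad \Sigma_{\hat s}\preceq\Sigma_y .
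\]
The trace of the first inequality is the distortion bound.

\emph{Rate.} By \eqref{chol}, the second inequality says that $\Sigma_\beta\preceq S$. Hence $\beta_t$ can be sent with the code of Lemma~\ref{lem:ecdq}(2) for $S_t$. If $x=0$, then $S=I$ and we are done. Otherwise write $x=Fg$, with $F$ of full column rank and $g\sim N(0,I)$. Let $\tilde g$ be the error of the linear least squares estimate of $g$ from $y$. Then
\begin{align*}
\sum_{t=1}^m\E l_t-mc_p&\le\tfrac12\log|S|
\stackrel{(a)}=\tfrac12\log\frac{|\Sigma_y|}{|\Sigma_v|}
\stackrel{(b)}=-\tfrac12\log|\Sigma_{\tilde g}|\\
&\stackrel{(c)}\le h(g)-h(\tilde g)
\stackrel{(d)}\le I(g;y)=I(x;y),
\end{align*}
where $(a)$ follows from \eqref{chol} and $|U|=1$; $(b)$ holds because the two Schur complement formulas for $|\Sigma_{(g,y)}|$ give $|\Sigma_g||\Sigma_v|=|\Sigma_y||\Sigma_{\tilde g}|$; $(c)$ is the maximum entropy bound $h(\tilde g)\le\frac12\log|2\pi e\Sigma_{\tilde g}|$ \cite[Theorem 8.6.5]{ct}; and $(d)$ follows from $h(g|y)=h(\tilde g|y)\le h(\tilde g)$.
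\end{proof}

\section{Upper Bound to the Zero-Delay Rate}

In this section, we return to the source \eqref{source} and to the infinite horizon.

\subsection{Scalar Quantization}

We run the codes of Lemma~\ref{lem:real} one after another, with growing horizons. Before each of them we insert $p+2$ \emph{reset} steps, in which the prediction error is quantized finely. The resets make the decoder's error small enough for the condition $\Sigma_s\preceq\Sigma_x$ to hold.

\begin{theorem}[Upper bound]\label{thm:main}
Let $(A,B)$ be stabilizable and $D>0$. The source \eqref{source} has a time-varying ECDQ code with distortion at most $D$ and rate at most $\Rna(D)+c_p$. In particular,
\[
\Rzd(D)\le\Rna(D)+\frac p2\log_2\Big(\frac{\pi e}6\Big)+1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next statement is a supplement, which Theorem~\ref{thm:main} does not use.

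\begin{theorem}[Deterministic codes]\label{thm:det}
Let $(A,B)$ be stabilizable and $D>0$. Then \eqref{main} remains true when the infimum defining $\Rzd(D)$ is restricted to deterministic codes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

\begin{remark}[Relations to earlier results]
(1) Theorem~\ref{thm:main} covers the sources of \cite[Theorem 1]{socd}, with the same constant and the same kind of quantization and entropy coding. The linear filters differ. Ours vary with time, whereas those of \cite{socd} are asymptotically time-invariant.

(2) The codebooks of Lemma~\ref{lem:ecdq} use Gaussian weights. Shannon codes for the true law of $\beta_t$ given $r_t$, as in \cite{socd}, obey the same bound, because $H(\beta_t|r_t)\le\E\log(Z(r_t)/\phi(\beta_t))$.

(3) The Kalman filter approach also evaluates $\Rna(D)$, and in \cite{soc} it replaces $p$ by the number of active dimensions of the optimal channel. We do not obtain these additional results.
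\end{remark}

\subsection{Vector Quantization}

The lattice version of \eqref{main} given in \cite{socd} follows in the same way. Consider a lattice in $\R^p$ with Voronoi cell of volume $\nu$, and let $\Gamma$ be the covariance of the uniform law on this cell. Its normalized second moment is $G_p=\trace(\Gamma)/(p\nu^{2/p})$. Apply $\Gamma^{-1/2}$ to the lattice and to the cell. The new cell is symmetric, tiles $\R^p$ and has covariance $I$. By the arithmetic--geometric mean inequality, its volume is $\nu|\Gamma|^{-1/2}\ge G_p^{-p/2}$. Use it in place of $\mathcal C$, both for rounding and for the dither. Then $\E Z(r_t)\le G_p^{p/2}$ in Lemma~\ref{lem:ecdq}, and nothing else changes. Under the assumptions of Theorem~\ref{thm:main} we get
\[
\Rzd(D)\le\Rna(D)+\frac p2\log_2(2\pi eG_p)+1 .
\]

\section{Conclusions and Future Directions}

For stabilizable Gauss--Markov sources under MSE distortion, we derived \eqref{main} directly from the definition of the NRDF. The finite-horizon step holds for every zero-mean Gaussian source, and the state-space model serves only to restart the code. It would be of interest to find restarts of negligible rate for Gaussian sources that have no finite-dimensional state.

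\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $b$ be the component of $x_0$ in $\mathcal E_s$, and put $\bar x_t=x_t-A^tb$. The encoder knows $\bar x_t$ at time $t$. This process obeys the recursion \eqref{source} and starts in $\mathcal E_u\subseteq\mathcal V$, so it stays in $\mathcal V$. Since $\E\|A^tb\|^2\to0$, Minkowski's inequality shows that it suffices to reproduce $\bar x$ with distortion at most $D$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $W$ has range $\mathcal V$ and $\Sigma_{x_p}=A^p\Sigma_{x_0}(A^p)\T+W$, we can fix $\varepsilon>0$ with
\begin{equation}\label{eps}
\varepsilon^2\Pi\preceq W\preceq\Sigma_{x_p},\qquad (p+2)p\,\varepsilon^2\le D/2 .
\end{equation}
Divide time into consecutive frames, labeled $n=p+1,p+2,\dots$. Frame $n$ has $n+2$ steps: first $p+2$ reset steps, then $n-p$ regular steps.

\emph{Reset steps.} Quantize $\alpha_t=(\bar x_t-A\hat x_{t-1})/\varepsilon$, where $\hat x_{-1}=0$. Send $\beta_t$ by Lemma~\ref{lem:ecdq}(2) with $S=(1+\E\|\alpha_t\|^2)I$. The decoder outputs
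\begin{equation}\label{reset}
\hat x_t=\Pi(A\hat x_{t-1}+\varepsilon\beta_t)=\bar x_t+\varepsilon\Pi\xi_t .
\end{equation}
Whatever happened earlier, the error $\varepsilon\Pi\xi_t$ has covariance $\varepsilon^2\Pi$. By Lemma~\ref{lem:ecdq}(1), it is independent of the whole sequence $w$.

\emph{Regular steps.} Choose a test channel on $\{0,\dots,n\}$ with total distortion at most $(n+1)D$ and
\[
I(x^n;y^n)\le(n+1)\Rna_{0,n}(D)+1 .
\]
Keep only $x=(x_{p+1},\dots,x_n)$ and $y=(y_{p+1},\dots,y_n)$. This increases neither the total distortion nor the mutual information. Condition \eqref{causal} holds, because the law of $(x_{t+1},\dots,x_n)$ given $(x^t,y_t)$ depends only on $x_t$. Take the code of Lemma~\ref{lem:real} for this pair, with $\delta=D/2$.

Let $\tau$ be the time of the last reset step of the frame. For $1\le j\le n-p$, feed this code with $s_j=\bar x_{\tau+j}-A^j\hat x_\tau$, and output $\hat x_{\tau+j}=A^j\hat x_\tau+\hat s_j$. The error at time $\tau+j$ is then $s_j-\hat s_j$. By \eqref{source} and \eqref{reset},
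\begin{equation}\label{compare}
\begin{aligned}
s_j&=A^j(-\varepsilon\Pi\xi_\tau)+\textstyle\sum_{i=0}^{j-1}A^{j-1-i}Bw_{\tau+i},\\
x_{p+j}&=A^jx_p+\textstyle\sum_{i=0}^{j-1}A^{j-1-i}Bw_{p+i}.
\end{aligned}
\end{equation}
Both lines apply the same linear map to an initial vector and to standard white noise independent of it. So \eqref{eps} gives $\Sigma_s\preceq\Sigma_x$. Moreover, $s$ is independent of the dithers after time $\tau$. Thus Lemma~\ref{lem:real} applies.

\emph{Distortion.} By \eqref{eps}, \eqref{reset} and Lemma~\ref{lem:real},
\begin{equation}\label{framed}
\sum_{t\in\text{frame }n}\!\!\E\|\bar x_t-\hat x_t\|^2\le\tfrac D2+(n+1)D+\tfrac D2=(n+2)D .
\end{equation}

\emph{Rate.} At a reset step $t\ge1$ of frame $n$,
\begin{equation}\label{resetinput}
\varepsilon\alpha_t=A(\bar x_{t-1}-\hat x_{t-1})+Bw_{t-1}.
\end{equation}
Time $t-1$ lies in frame $n$ or $n-1$, so \eqref{framed} gives $\E\|\alpha_t\|^2=O(n)$, with a constant depending only on the source and on $D$. The step $t=0$ has a fixed finite cost. Each reset step therefore costs at most $c_p+O(\log n)$ bits on average. Together with Lemma~\ref{lem:real}, this yields
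\begin{equation}\label{framer}
\sum_{t\in\text{frame }n}\!\!\E l_t\le(n+1)\Rna_{0,n}(D)+(n+2)c_p+O(\log n).
\end{equation}

Let $T_n$ be the number of steps up to the end of frame $n$. By \eqref{framed} and \eqref{framer}, the average error and the average length over the first $T_n$ steps have upper limits at most $D$ and $\Rna(D)+c_p$, respectively. All terms are nonnegative and $T_n/T_{n-1}\to1$, so the same bounds hold along all times.\qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Fix $n>p$, and repeat frame $n$ of Appendix~\ref{app:main} forever. The bounds \eqref{framed} and \eqref{framer} hold for each repetition. Let $J_k$ denote either $\sum\|\bar x_t-\hat x_t\|^2$ or $\sum l_t$, summed over the $k$th repetition.

By Lemma~\ref{lem:ecdq}(1), the pairs $(w_t,\xi_t)$ are i.i.d. For $k\ge2$, equations \eqref{copy}, \eqref{reset}, \eqref{compare} and \eqref{resetinput} express the errors and the $\beta_t$ of repetition $k$ as fixed linear functions of the pairs in repetitions $k-1$ and $k$. The dither $r_t$ equals $-\beta_t$ modulo $\Delta\mathbb Z^p$, so $l_t$ is determined by $\beta_t$ and the position of $t$ in the frame. Since $Z$ is bounded, $l_t$ is at most a constant times $1+\|\beta_t\|^2$. Hence $J_2,J_3,\dots$ are identically distributed with finite variance, and $J_j$ and $J_k$ are independent when $|j-k|\ge2$.

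Conditional expectation does not increase variance, so
\[
\mu_k\triangleq\frac1k\sum_{j=2}^{k+1}\E\{J_j\mid r_0,r_1,\dots\}
\]
has mean $\E J_2$ and variance $O(1/k)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\mu_k\to\E J_2$ almost surely along the perfect squares. As $k\mu_k$ is nondecreasing, the convergence holds along all $k$.

Fix a dither sequence for which this holds for both costs, and for which the first repetition has finite expected costs. The dither is independent of the source, so the conditional expectations are the costs of the deterministic code that uses this sequence. This code has distortion at most $D$ and rate at most $\Rna_{0,n}(D)+c_p+O(\frac{\log n}n)$. Letting $n\to\infty$ gives \eqref{main}.\qed

\end{document}
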